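\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{^{\mathrm{row}}}
\newcommand{\col}{^{\mathrm{col}}}
\newcommand{\ind}{\mathbf{1}}
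\newcommand{\hth}{\widehat{\theta}}
\newcommand{\bth}{\bar{\theta}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Polynomial-time inference for sparse decorated graphons: oracle inequalities and evidence of computational limits for multiplex and weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decorated graphon specifies the whole distribution of the type or weight carried by each edge of an exchangeable network. We construct a polynomial-time estimator of these distributions that applies at any known sparsity level. With $n$ nodes, $L$ edge types and edge probabilities at most $D/n$, its total variation risk on the scale $D/n$ is at most $\min_k\{\gamma_k+(k\sqrt L/D)^{1/2}\}$, up to a power of $\log n$. Here $\gamma_k$ is the integrated error of the best approximation with $k$ blocks. We assume no smoothness, no separation between blocks and no bound on ratios of probabilities. For weights in $[0,1]^d$ and Wasserstein loss, the second term becomes $(k/D)^{2/\max(d,4)}$. This gives the rate $D^{-2\alpha/(2+\alpha\max(d,4))}$ for H\"older graphons of exponent $\alpha\le1$. When $D\le\sqrt n$, estimators of polylogarithmic degree that satisfy a moment condition cannot improve the total variation rate or the H\"older rate beyond logarithmic factors, although exhaustive search can. Under the noisy XOR hypothesis, and for $D$ a power of $n$ below one, the exponent of $L$ is optimal among all polynomial-time estimators.
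\end{abstract}

\medskip
\noindent\textbf{Keywords:} Decorated graphon, sparse network, oracle inequality, low-degree polynomial, statistical--computational gap, multiplex network, weighted network.

\section{Introduction}

An edge of a measured network usually comes with a description, such as the layers of a multiplex in which it occurs or a vector of interaction strengths. The decorated graphons of Lov\'asz and Szegedy \cite{LS}, also called probability-graphons \cite{ADW}, model such data by attaching a probability distribution to each pair of latent positions. Tasks such as predicting one layer from the others depend on this whole distribution, and so the distribution itself must be estimated.

Dufour and Olhede \cite{DO} obtained rates for this problem. They treat dense graphs, assume a piecewise constant or uniformly H\"older graphon, and analyse the global optimum of a combinatorial least-squares criterion. Among the questions they leave open are the sparse regime, adaptation to local smoothness, and efficient computation. We address these together by asking how many edges per node are needed to estimate a decorated graphon in polynomial time.

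For binary edges, minimax rates are due to Gao et al.\ \cite{GLZ} and Klopp et al.\ \cite{KTV}. Singular value thresholding \cite{Cha,Xu} is efficient but slower, and Luo and Gao \cite{LG} give low-degree evidence that a loss is unavoidable. For labelled edges, Xu et al.\ \cite{XML} give a consistent spectral method in sparse graphs with a fixed set of labels, and Xu et al.\ \cite{XJL} recover communities in weighted block models. The temporal extension \cite{DO2} of \cite{DO} again uses least squares. Song and Olhede \cite{SO} treat sparse, conditionally independent layers, with guarantees for an oracle partition. Closest to our lower bounds is the work of Lei et al.\ \cite{LZZ}. For two communities and independent layers, they find a low-degree barrier when the total degree is the square root of the number of layers, matching the algorithm of \cite{LL}. These results do not give the efficient rate when both the number of blocks and the number of decorations grow. Nor do they cover edge distributions whose supports differ widely between blocks. Both features arise when continuous weights are discretized.

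\subsection{Summary of contributions}

Let edge probabilities be at most $\rho$, which is assumed known, and put $D=n\rho$. Errors are measured relative to $\rho$, and powers of $\log n$ are omitted in this summary.
\begin{itemize}
\item An Oracle Inequality in Polynomial Time: For every graphon with $L$ decorations, one estimator has total variation risk at most $\min_k\{\gamma_k+(k\sqrt L/D)^{1/2}\}$ (Theorem~\ref{thm:finite}). The approximation error $\gamma_k$ is an integral, so the estimator adapts to jumps and to varying smoothness.
\item Rates for Continuous Weights: For arbitrary distributions on $[0,1]^d$, with $d$ fixed, the same holds in Wasserstein distance with second term $(k/D)^{2/(d\vee4)}$ (Theorem~\ref{thm:compact}). We deduce rates for H\"older graphons with $\alpha\le1$, with and without densities (Theorem~\ref{thm:holder}).
\item Matching Low-Degree Bounds: When at most $\sqrt n$ blocks are involved, estimators of low degree that satisfy a moment condition cannot improve the total variation rate for block models or the H\"older rates (Theorems~\ref{thm:lowdeg} and~\ref{thm:holder}). This covers all graphs with $D\le\sqrt n$.
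\item Conditional Hardness for All Efficient Estimators: Let $D=n^\beta$ with $0<\beta<1$. Under the noisy XOR hypothesis, four-block models with $D^{2+\eta}$ decorations cannot be estimated consistently in polynomial time, for any $\eta>0$ (Theorem~\ref{thm:xor}). Exhaustive search handles almost $nD$ decorations.
\end{itemize}

Section~\ref{sec:background} fixes the model and the notions of computation. Sections~\ref{sec:finite} and~\ref{sec:compact} treat finite and continuous decorations, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Background: Sparse Decorated Graphs}
\label{sec:background}

Let $\K$ be $[L]=\{1,\dots,L\}$ or $[0,1]^d$. An additional symbol $\varnothing$ marks the absence of an edge.

\begin{definition}[Sparse decorated graph]
A \emph{decorated graphon} is a symmetric measurable map $W$ from $[0,1]^2$ to the nonnegative measures on $\K$ of mass at most one. Fix $\rho\in(0,1]$ and $n\ge3$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$, and put $\theta_{ij}=W(\xi_i,\xi_j)$. Given $\xi$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent with law
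\[
\rho\,\theta_{ij}+\{1-\rho\,\theta_{ij}(\K)\}\,\delta_{\varnothing}.
\]
\end{definition}

The expected degrees are at most $D=n\rho$, and $\rho=1$ gives the model of \cite{DO}. A multiplex with $d$ binary layers and arbitrary dependence between them has $L=2^d-1$.

\subsection{Estimation Objectives}

For a signed measure $\mu$ on $\K$, let $\|\mu\|_{\TV}=|\mu|(\K)$. On $[L]$ this is the $\ell_1$ norm. On $[0,1]^d$, with the maximum distance, we also use
\[
\|\mu\|_{\Was}=\sup\Big\{\int f\,d\mu:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\Big\}.
\]
If $\varnothing$ is placed at distance one from every point, the Wasserstein-1 distance between two edge laws is $\rho\|\theta-\theta'\|_{\Was}$. We study value estimation in the sense of \cite{DO}, with risk
\[
\risk(\hth,W)=\frac1{n(n-1)}\sum_{i\ne j}\E\|\hth_{ij}-\theta_{ij}\|.
\]
A subscript $\TV$ or $\Was$ specifies the norm. Estimators may be randomized and may use $\rho$.

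\subsection{Models of Computation}

We use two standard forms of evidence for hardness. The first is the low-degree framework for estimation of Schramm and Wein \cite{SW}.

\begin{definition}
\label{def:degree}
An estimator with values in the signed measures has \emph{degree at most $J$} if, for all $i\neq j$ and all bounded measurable $f$, the statistic $\int f\,d\hth_{ij}$ is a sum of functions of at most $J$ entries of $A$ each. It is \emph{$c$-bounded} under a prior on $W$ if $\E\|\hth_{ij}\|_{\TV}^2\le c/\rho$ for all $i\ne j$.
\end{definition}

For finite $\K$ this is the polynomial degree in the one-hot encoding of $A$. The target has mass at most one, so boundedness is a weak requirement when $\rho$ is small.

The second form of evidence is a reduction from noisy XOR, also known as sparse learning parity with noise \cite{Ale,FPV}. We state its partite version, which follows from the usual one by keeping the equations that have one variable in each part.

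\begin{assumption}[Noisy XOR hypothesis]
\label{ass:xor}
Let $x^1,\dots,x^K$ be independent and uniform in $\{\pm1\}^N$. A sample is a uniform $(i_1,\dots,i_K)\in[N]^K$ together with a sign of mean $\frac12x^1_{i_1}\cdots x^K_{i_K}$. For fixed $K\ge3$ and $\eta>0$, no randomized polynomial-time test distinguishes $N^{K/2-\eta}$ samples from samples with uniform signs, with advantage bounded away from zero as $N\to\infty$.
\end{assumption}

\section{Efficient Inference of Finitely Decorated Graphons}
\label{sec:finite}

\subsection{Approximation by Block Models}

A graphon has \emph{$k$ blocks} if it equals $Q_{z(x)z(y)}$ for some measurable $z:[0,1]\to[k]$. The blocks may have any sizes. Define
\begin{equation}
\label{eq:gamma}
\gamma_k(W)=\inf\Big\{\iint\|W(x,y)-W'(x,y)\|\,dx\,dy:\ W'\text{ has $k$ blocks}\Big\}.
\end{equation}
In this section $\K=[L]$ and the norm is total variation.

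Squared error is a poor guide to this norm. It is dominated by the most likely decorations, whereas most of the total variation may lie on rare ones. Our estimator therefore works in $\ell_1$, and it never searches for the blocks. It computes a convex set of arrays that all have nearly correct averages over the unknown blocks. Suppose that a pilot estimate is nearly constant on these blocks. Then its $\ell_p$ projection onto the set, with $p$ close to one, is much more accurate than the pilot. An optimal transport step moves the result to fresh nodes and makes it nearly constant on blocks again, so that the projection can be repeated.

\subsection{Construction of the Estimator}
\label{sec:construction}

Let $X_{ij}\in\{0,1\}^L$ be the one-hot encoding of $A_{ij}$, with $X_{ij}=0$ for an absent edge. Put $Z=X/\rho$, so that $\E[Z_{ij}\mid\xi]=\theta_{ij}$. Set
\[
\Lambda=\log n,\qquad p=1+\frac1{4\Lambda},\qquad r_0=\lceil\log_2n\rceil,\qquad m=\Big\lfloor\frac n{2r_0+3}\Big\rfloor,
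\]
and take disjoint groups $U_0,V_0,\dots,U_{r_0},V_{r_0},U^\dagger$ of $m$ nodes each.

For an array $T$ indexed by $U\times V\times[L]$, write $\|T\|=m^{-2}\sum_{ijl}|T_{ijl}|$. For objects with two indices, such as a matrix or a row $T_i$ of an array, the prefactor is $m^{-1}$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_p$ are the usual ones multiplied by the same prefactor. Operator, Frobenius and nuclear norms carry no prefactor. Matrices multiply an array one decoration at a time. The marginals of $T$ are $T\row_{il}=m^{-1}\sum_jT_{ijl}$ and $T\col_{jl}=m^{-1}\sum_iT_{ijl}$.

We need two seminorms. The first is that of Yatracos \cite{Yat}, built from the rows of $T$:
\[
|u|_T=\max_{h,h'}|\langle\sign(T_h-T_{h'}),u\rangle|.
\]
It satisfies $|u|_T\le\|u\|$, with equality when $u=T_h-T_{h'}$. The second is defined by
\begin{equation}
\label{eq:N}
\cN_k(G)^2=\max\Big\{\sum_l\sum_{i,j,i',j'}\Sigma_{ij,i'j'}G_{ijl}G_{i'j'l}:\ \Sigma\succeq0,\ \tr\Sigma\le k^2,\ \|\Sigma^\Gamma\|_*\le k\Big\},
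\end{equation}
where $\Sigma^\Gamma_{ii',jj'}=\Sigma_{ij,i'j'}$ and $\|\cdot\|_*$ is the nuclear norm. This semidefinite program adapts the Cauchy--Schwarz certificate used to refute random XOR formulas \cite{AOW,BM}.

A \emph{round at level $t\in(0,1]$} takes an array $T$ on $U\times V$ and two unused groups $U',V'$. It sets
\[
\eps=t\Lambda^{-15},\qquad k=\Big\lfloor\frac{\eps^2m\rho}{\Lambda^8\sqrt L}\Big\rfloor,
\]
and returns an array on $U'\times V'$ in three steps.

\medskip\noindent\emph{Step 1: transport.} For $i\in U'$ and $h\in U$, let $c_{ih}=|Z_i-T_h|_T$, where $Z_i=(Z_{ij})_{j\in V}$. Let $S$ minimize $\|S\circ c\|_p$ over doubly stochastic matrices, where $\circ$ is the entrywise product. Define $S'$ in the same way from the columns of $T$ and the data on $U\times V'$. The pilot is $\widetilde T=STS'^{\top}$.

\medskip\noindent\emph{Step 2: marginals.} Let $Y$ be the row marginal of $Z$ on $U'\times V$, and let $a_l=L^{-1}+m^{-1}\sum_iY_{il}$. Let $\nu$ minimize $\|H-\widetilde T\row\|_p$ over
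\[
\cC_1=\Big\{H\in[0,1]^{U'\times[L]}:\ \|(Y-H)\diag(a)^{-1/2}\|_{\op}\le\eps\sqrt{m/k}\Big\}.
\]
Define $\nu'$ in the same way from $\widetilde T\col$ and the data on $U\times V'$.

\medskip\noindent\emph{Step 3: projection.} Put $w_{ijl}=1+L\max(\nu_{il},\nu'_{jl})$ and $\Omega_s=\{2^s\le w<2^{s+1}\}$ for $s\ge0$. Let $\cC_2$ be the set of arrays $H\ge0$ on $U'\times V'$ with $H\row\le\nu$ and $H\col\le\nu'$ for which some array $Z'$ satisfies
\begin{equation}
\label{eq:C2}
0\le Z'\le Z,\qquad\|Z-Z'\|\le t\Lambda^{-2},\qquad\cN_k\big((Z'-H)\ind_{\Omega_s}\big)^2\le\frac{2^s\eps^2m^2}L\quad\text{for all }s.
\end{equation}
The round returns the minimizer of $\|H-\widetilde T\|_p$ over $\cC_2$. The variable $Z'$ allows a few edges to be downweighted, as is done in robust statistics \cite{DK}. If $k=0$, or if a feasible set is empty, the round returns zero.

\medskip
For each $r^*\in\{0,\dots,r_0\}$ we perform one \emph{run}. It starts from $T=0$ on $U_0\times V_0$, and its $r$th round moves to $U_r\times V_r$ at level $2^{-\min(r-1,r^*)}$. Now let $T$ be the list of all rows of the final arrays of all runs. For $i\in U^\dagger$, select the row $T_h$ that minimizes $|Z_i-T_h|_T$, using the data on $U^\dagger\times V_{r_0}$, and set $\hth_{ij}=T_{hj}/\max(1,\|T_{hj}\|_{\TV})$.

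This defines $\hth$ on $U^\dagger\times V_{r_0}$. To estimate a given pair $(i,j)$, we apply the procedure after relabelling the nodes uniformly at random subject to $i\in U^\dagger$ and $j\in V_{r_0}$. If $m=0$, we set $\hth=0$.

\subsection{Properties of the Estimator}

\begin{theorem}
\label{thm:finite}
The estimator $\hth$ is computable in time polynomial in $n$ and $L$. There is an absolute constant $C$ such that, for all $n\ge3$, $L\ge1$, $\rho\in(0,1]$ and every decorated graphon $W$ on $[L]$,
\[
\risk_{\TV}(\hth,W)\le C(\log n)^{20}\min_{k\ge1}\bigg\{\gamma_k(W)+\Big(\frac{k\sqrt L}D\Big)^{1/2}\bigg\}.
\]
\end{theorem}

The factor in front of $\gamma_k$ depends on neither $k$ nor $L$. This is informative even for binary graphs, where an oracle inequality in squared error yields only $\sqrt{\gamma_k}$ in general. For instance, let $W$ be Lipschitz on finitely many regions separated by curves of finite length. These curves meet $O(k)$ squares of the regular grid. Hence $\gamma_k=O(1/k)$, and the bound is the same as for a Lipschitz graphon.

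For comparison, a standard minimum distance argument shows what is possible without a time limit.

\begin{proposition}
\label{prop:stat}
For each $k$ there is an estimator, computed by exhaustive search, such that for every $W$ on $[L]$,
\[
\risk_{\TV}\le C\bigg\{\gamma_k(W)+\Big(\frac{\log k}D\Big)^{1/2}+\Big(\frac{k^2L\log(nL)}{nD}\Big)^{1/2}\bigg\}.
\]
\end{proposition}

The two bounds reflect different sample sizes. Apart from the logarithm, the last term in Proposition~\ref{prop:stat} is the error of \emph{estimating} a distribution on $L$ points from the $nD/k^2$ edges between two blocks. The last term in Theorem~\ref{thm:finite} is the separation needed for \emph{testing} such a distribution \cite{Pan} from the $D/k$ edges between one node and one block. The next two results indicate that this difference is intrinsic.

\begin{theorem}
\label{thm:lowdeg}
There is an absolute constant $c>0$ with the following property. For all $k\ge4$, $L\ge2$ and $J\ge1$, there is a prior on graphons with $k$ blocks and $L$ decorations under which every $c$-bounded estimator of degree at most $J$ has average total variation risk at least
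\[
c\min\bigg\{1,\ J^{-21}\Big(\frac{(k\wedge\sqrt n)\sqrt L}D\Big)^{1/2}\bigg\}.
\]
\end{theorem}

\begin{theorem}
\label{thm:xor}
Let $D=n^\beta$ and $L=\lceil D^{2+\eta}\rceil$, with $\beta\in(0,1)$ and $\eta>0$ fixed. Under Assumption~\ref{ass:xor}, no polynomial-time estimator has $\risk_{\TV}\to0$ uniformly over graphons with four blocks and $L$ decorations.
\end{theorem}

Consider a multiplex with $d$ dependent binary layers and $k\le\sqrt n$ blocks. Up to logarithms, degree $k2^{d/2}$ suffices in polynomial time and is necessary in the sense of Theorem~\ref{thm:lowdeg}. Degree $1+k^22^d/n$ suffices for exhaustive search.

\section{Efficient Inference of Compactly Decorated Graphons}
\label{sec:compact}

In this section $\K=[0,1]^d$ with $d$ fixed, which describes a network with $d$ weighted layers.

\subsection{Constructing the Estimator}

We discretize at all dyadic resolutions, as is common for Wasserstein distances \cite{WB}. For $0\le s\le r_0$, round each coordinate of a weight independently and without bias to one of its two neighbours in $2^{-s}\mathbb Z$. Let $\Psi_s\mu$ be the image of a measure $\mu$ under this random rounding. Unlike deterministic binning, $\Psi_s$ is Lipschitz from $\|\cdot\|_{\Was}$ to $\|\cdot\|_{\TV}$.

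The rounded graph is a sample from $\Psi_sW$, which has $(2^s+1)^d$ decorations. Let $\hth^{(s)}$ be the estimator of Section~\ref{sec:finite} for this graph. We define $\hth_{ij}$ by the linear program
\begin{equation}
\label{eq:combine}
\hth_{ij}\in\operatorname*{argmin}_\mu\ \sum_{s=0}^{r_0}2^{-s}\|\Psi_s\mu-\hth^{(s)}_{ij}\|_{\TV},
\end{equation}
where $\mu$ ranges over nonnegative measures of mass at most one on the finest grid.

\subsection{Properties of the Estimator}

\begin{theorem}
\label{thm:compact}
For fixed $d$, the estimator \eqref{eq:combine} is computable in polynomial time. For every $\rho\in(0,1]$ and every decorated graphon $W$ on $[0,1]^d$,
\[
\risk_{\Was}(\hth,W)\le C_d(\log n)^{21}\min_{k\ge1}\Big\{\gamma_k(W)+(k/D)^{2/(d\vee4)}\Big\},
\]
where $\gamma_k$ is defined by \eqref{eq:gamma} with the norm $\|\cdot\|_{\Was}$.
\end{theorem}

We now specialize to graphons that satisfy, for some $\alpha\in(0,1]$ and $M>0$,
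\begin{equation}
\label{eq:holder}
\|W(x,y)-W(x',y')\|\le M(|x-x'|+|y-y'|)^\alpha.
\end{equation}
We consider two classes. Each has a computational dimension $d_c$ and a statistical dimension $d_s$.
\begin{itemize}
\item The class $\mathcal H_{\Was}(\alpha,M)$ uses $\|\cdot\|_{\Was}$ in \eqref{eq:holder} and in the risk. Here $d_c=d\vee4$ and $d_s=d\vee2$.
\item The class $\mathcal H_{\TV}(\alpha,M)$ uses $\|\cdot\|_{\TV}$ in both places, and requires every $W(x,y)$ to have an $M$-Lipschitz density. Here $d_c=d+4$ and $d_s=d+2$.
\end{itemize}

\begin{theorem}
\label{thm:holder}
Let $\mathcal H$ be either class and let $1\le D\le n$. There are constants $c,C>0$, depending only on $\alpha$, $M$ and $d$, such that the following hold.
\begin{enumerate}
\item[(i)] A polynomial-time estimator has risk at most $C(\log n)^{21}D^{-2\alpha/(2+\alpha d_c)}$ on $\mathcal H$.
\item[(ii)] Suppose that $D^{4/(2+\alpha d_c)}\le n$. For every $J\ge1$, there is a prior on $\mathcal H$ under which every $c$-bounded estimator of degree at most $J$ has average risk at least $cJ^{-21}D^{-2\alpha/(2+\alpha d_c)}$.
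\item[(iii)] Exhaustive search has risk at most $C(\log n)^2\{D^{-1/2}+(nD)^{-\alpha/(2+\alpha d_s)}\}$ on $\mathcal H$.
\end{enumerate}
\end{theorem}

The condition in (ii) holds if $D\le\sqrt n$, and it holds for all $D$ if $\alpha d_c\ge2$. For $D=n^\beta$ with $0<\beta<1$, the rate in (iii) is faster than the rate in (i) by a power of $n$, in every dimension. If $\beta$ is small, then (iii) is of order $D^{-1/2}$, with an exponent free of $\alpha$ and $d$. In that range the curse of dimensionality in (i) has no statistical cause.

For $d\le4$, the Wasserstein rate in (i) is $D^{-\alpha/(2\alpha+1)}$. This is the root mean squared error of singular value thresholding for binary graphs \cite{Xu}. Thus the joint law of up to four weights can be estimated at the rate that method attains for an edge probability. For $d=1$ and $\rho=1$ the rate is $n^{-2\alpha/(4\alpha+2)}$, which improves on the rate $n^{-2\alpha/(4\alpha+3)}$ given in \cite{DO} for exact least squares.

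The deterioration with $d$ also follows from the noisy XOR hypothesis.

\begin{theorem}
\label{thm:xorcompact}
Let $D=n^\beta$, with $\beta\in(0,1)$ and $\eta>0$ fixed. Under Assumption~\ref{ass:xor}, no polynomial-time estimator has $\risk_{\Was}=O(D^{-2/d-\eta})$ uniformly over graphons with four blocks, or uniformly over $\mathcal H_{\Was}(\alpha,M)$.
\end{theorem}

For $d\ge4$ and a bounded number of blocks, this matches the exponent in Theorem~\ref{thm:compact}.

\section{Discussion}
\label{sec:discussion}

The results identify $k\sqrt L/D$ as the quantity that governs efficient estimation of a sparse decorated graphon. At a given degree, adding nodes supplies enough information to resolve ever finer edge distributions. Our lower bounds indicate that efficient estimators can make little use of it.

There are several limitations. First, the powers of $\log n$ are large, and the upper bounds say nothing for bounded or logarithmic degrees. The running time is a polynomial of high degree, and we have not implemented the estimator. Second, $\rho$ is known and bounds all edge probabilities, so the results do not capture heavy-tailed degrees. Third, the low-degree bounds are evidence of hardness and not a proof of it, and our estimator is not itself a low-degree polynomial. The reduction from noisy XOR supports the dependence on $L$, but not the dependence on $k$. Fourth, the bounds do not match for $k>\sqrt n$, where binary block models are already known to behave differently \cite{CMSW}. Finally, we estimate the values $\theta_{ij}$ and do not treat the estimation of $W$ as a function.

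\appendix

\section{Proofs of the Upper Bounds: Finitely Decorated Case}
\label{app:finite}

We show that one round halves the error. Two consequences of uniform convexity come first, followed by one lemma for each step of the round. In this appendix and the next, $c$ and $C$ are absolute constants that may change from line to line.

\subsection{Notation}

Fix $k_0\ge1$ and put $\tau=\gamma_{k_0}(W)+(k_0\sqrt L/D)^{1/2}$, so that $\tau\ge n^{-1/2}$. The risk is at most $2$. We may therefore assume that $n$ exceeds an absolute constant and that $\Lambda^{20}\tau\le1$. Choose a graphon $Q_{z(x)z(y)}$ with $k_0$ blocks whose error in \eqref{eq:gamma} is at most $\tau$. Call $z(\xi_i)$ the \emph{type} of node $i$, and put $\bth_{ij}=Q_{z(\xi_i)z(\xi_j)}$.

Consider a run $r^*$ with $\Lambda^{20}\tau\le2^{-r^*}\le2\Lambda^{20}\tau$. Put $\Delta=m\rho$, so that $\Delta\ge cD/\Lambda$. In every round of this run,
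\begin{equation}
\label{eq:regime}
\eps\ge\Lambda^5\tau,\qquad k\ge k_0,\qquad\eps^2\Delta\ge\Lambda^8k\sqrt L.
\end{equation}
In particular $L\le n^2$. Every array thus has at most $n^4$ entries, and $\|x\|_p\le\|x\|\le e\|x\|_p$.

For two distinct groups, the $\ell_1$ distance between their type frequencies has mean at most $2\sqrt{k_0/m}\le C\sqrt\Lambda\,\tau$. On their product, $\|\theta-\bth\|$ has mean at most $\tau$. Changing one $\xi_i$ changes either quantity by at most $2/m$. By McDiarmid's inequality, with probability at least $1-n^{-8}$, all pairs of distinct groups satisfy
\begin{equation}
\label{eq:good}
\text{the type frequencies differ by at most $\Lambda^5\tau$ in $\ell_1$},\qquad\|\theta-\bth\|\le\Lambda^5\tau.
\end{equation}
We condition on a value of $\xi$ that satisfies \eqref{eq:good}. ``With high probability'' means with conditional probability at least $1-n^{-8}$.

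Let $f$ be fixed, with $|f|\le1$, on a row or on a product of two groups. Then $\langle f,Z-\theta\rangle$ is a sum of independent centred terms bounded by $2/\Delta$, with total variance at most $1/\Delta$. Bernstein's inequality and \eqref{eq:regime} give
\begin{equation}
\label{eq:bern}
\Pr\big(|\langle f,Z-\theta\rangle|>\eps\big)\le2\exp(-c\Lambda^8).
\end{equation}

\subsection{Uniform Convexity}

An \emph{averaging operator} replaces each entry of an array by the mean over its cell, for a given partition of the entries. It is idempotent and contracts every $\ell_p$ norm. The first lemma is a weak form of an inequality in \cite{RX}.

\begin{lemma}
\label{lem:average}
If $\Pi$ is an averaging operator and $\|x\|_p\le\|\Pi x\|_p+\eta$, then $\|x-\Pi x\|\le C(\Lambda\eta\|x\|_p)^{1/2}$.
\end{lemma}

\begin{proof}
For $1<p\le2$, the two-uniform convexity of $\ell_p$ \cite{BCL} states that
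\[
\Big\|\frac{x+y}2\Big\|_p^2+(p-1)\Big\|\frac{x-y}2\Big\|_p^2\le\frac{\|x\|_p^2+\|y\|_p^2}2.
\]
Take $y=\Pi x$. Since $\Pi$ maps $(x+y)/2$ to $y$, the first term is at least $\|y\|_p^2$. Hence
\[
(p-1)\|x-y\|_p^2\le2(\|x\|_p^2-\|y\|_p^2)\le4\eta\|x\|_p.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:project}
Let $\Pi$ be an averaging operator, $\cC$ a compact set, $\vartheta$ and $G$ arrays, and $\eta\le t$. Suppose that
\begin{enumerate}
\item[(a)] some $H\in\cC$ satisfies $\|H-\vartheta\|\le\eta$;
\item[(b)] every $H\in\cC$ satisfies $\|\Pi H-\vartheta\|\le\eta$;
\item[(c)] $\|G-\vartheta\|\le t$ and $\|G-\Pi G\|\le\eta$.
\end{enumerate}
Then a minimizer $\widehat H$ of $\|H-G\|_p$ over $\cC$ satisfies $\|\widehat H-\vartheta\|\le C(\Lambda\eta t)^{1/2}$.
\end{lemma}

\begin{proof}
Put $x=\widehat H-G$. By (a), $\|x\|_p\le\|\vartheta-G\|_p+\eta\le2t$. By (b) and (c), $\|\Pi x\|_p\ge\|\vartheta-G\|_p-2\eta$. Lemma~\ref{lem:average} gives $\|x-\Pi x\|\le C(\Lambda\eta t)^{1/2}$. The claim follows from
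\[
\widehat H-\vartheta=(x-\Pi x)+(G-\Pi G)+(\Pi\widehat H-\vartheta).\qedhere
\]
\end{proof}

\subsection{Analysis of One Round}

Consider a round of run $r^*$ at level $t$. Condition on the earlier rounds, and suppose that $\|T-\bth\|\le t$ on $U\times V$. The data on $U'\times V$, on $U\times V'$ and on $U'\times V'$ are independent of one another and of the earlier rounds. Let $\Pi$ and $\Pi'$ be the matrices that average over nodes of equal type in $U'$ and in $V'$. They are doubly stochastic orthogonal projections of rank at most $k$. Multiplication by a doubly stochastic matrix, on either side, contracts $\|\cdot\|$.

\begin{lemma}
\label{lem:transport}
With high probability, $\|\widetilde T-\bth\|\le Ct$ and $\|\widetilde T-\Pi\widetilde T\Pi'\|\le Ct\Lambda^{-7}$.
\end{lemma}

\begin{proof}
Let $\bar c_{ih}=|\bth_i-T_h|_T$, which depends on $i$ only through its type. By \eqref{eq:bern} and a union bound, $|Z_i-\theta_i|_T\le\eps$ for all $i\in U'$. Together with \eqref{eq:good}, this gives
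\begin{equation}
\label{eq:cost}
\|R\circ(c-\bar c)\|\le2\eps\qquad\text{for every doubly stochastic }R.
\end{equation}
By \eqref{eq:good}, some bijection $\pi:U'\to U$ preserves the types of all but $\eps m$ nodes. Its matrix $P$ satisfies $\|P\circ\bar c\|\le\|PT-\bth\|\le t+2\eps$. The optimality of $S$ and \eqref{eq:cost} then give $\|S\circ\bar c\|\le Ct$. For all $i,h,h'$ we have
\begin{equation}
\label{eq:triangle}
\|T_h-T_{h'}\|=|T_h-T_{h'}|_T\le\bar c_{ih}+\bar c_{ih'}.
\end{equation}
Taking $h'=\pi(i)$ yields $\|ST-PT\|\le\|S\circ\bar c\|+\|P\circ\bar c\|\le Ct$. The same argument for columns gives a permutation matrix $P'$ with $\|TS'^\top-TP'^\top\|\le Ct$. By contraction, $\|\widetilde T-PTP'^\top\|\le Ct$. Since $\|PTP'^\top-\bth\|\le t+4\eps$, the first claim follows.

The matrix $\Pi S$ is doubly stochastic, and $(\Pi S)\circ\bar c=\Pi(S\circ\bar c)$. The optimality of $S$ and \eqref{eq:cost} therefore give $\|S\circ\bar c\|_p\le\|\Pi(S\circ\bar c)\|_p+4\eps$. By Lemma~\ref{lem:average},
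\[
\|(S-\Pi S)\circ\bar c\|\le C(\Lambda\eps t)^{1/2}=Ct\Lambda^{-7}.
\]
Let $h_i$ minimize $\bar c_{ih}$ over $h$. The rows of $S-\Pi S$ sum to zero, so \eqref{eq:triangle} gives
\[
\|((S-\Pi S)T)_i\|\le\sum_h|(S-\Pi S)_{ih}|\,\|T_h-T_{h_i}\|\le2\sum_h|(S-\Pi S)_{ih}|\,\bar c_{ih}.
\]
Thus $\|(S-\Pi S)T\|\le Ct\Lambda^{-7}$, and likewise for columns. The second claim follows by contraction from
\[
\widetilde T-\Pi\widetilde T\Pi'=(S-\Pi S)TS'^\top+\Pi ST(S'-\Pi'S')^\top.\qedhere
\]
\end{proof}

From now on, the marginals of $\theta$ and $\bth$ are those of their restrictions to $U'\times V'$.

\begin{lemma}
\label{lem:marginal}
With high probability, $\|\nu-\bth\row\|+\|\nu'-\bth\col\|\le Ct\Lambda^{-3}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\nu$. Let $\bar a=\E a$. By \eqref{eq:regime}, $m^2\rho\ge\Delta^2\ge\Lambda^{16}L$. Chernoff's bound then gives, with high probability, $a_l\ge\bar a_l/2$ for all $l$ and $\sum_la_l\le3$. We have
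\[
(Y-\E Y)\diag(\bar a)^{-1/2}=\frac1\Delta\sum_{i\in U',\,j\in V}e_i(X_{ij}-\rho\theta_{ij})^\top\diag(\bar a)^{-1/2}.
\]
The summands, including the factor $1/\Delta$, are independent and centred, with norm at most $2\sqrt L/\Delta$. The two matrix variances are at most $L/\Delta$ and $m/\Delta$. Inequality \eqref{eq:rosenthal} below and Markov's inequality bound the operator norm, with high probability, by
\[
C\Big\{\sqrt{\Lambda(m+L)/\Delta}+\Lambda\sqrt L/\Delta\Big\}\le\tfrac12\eps\sqrt{m/k}.
\]
The last step uses \eqref{eq:regime} and $\Delta\le m$. Hence $\E Y\in\cC_1$. By \eqref{eq:good}, $\|\E Y-\bth\row\|\le2\eps$.

For $H\in\cC_1$, the Cauchy--Schwarz inequality and the bound on the rank of $\Pi$ give
\[
\|\Pi(H-\E Y)\|\le\frac{\sqrt{3m}}m\,\|\Pi(H-\E Y)\diag(a)^{-1/2}\|_F\le\frac{\sqrt{3mk}}m\cdot2\eps\sqrt{m/k}\le4\eps.
\]
The two bounds of Lemma~\ref{lem:transport} pass to row marginals. We can thus apply Lemma~\ref{lem:project} with $G=\widetilde T\row$, $\vartheta=\bth\row$ and $\eta=Ct\Lambda^{-7}$, and with $Ct$ in place of $t$.
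\end{proof}

\begin{lemma}
\label{lem:round}
With high probability, the array returned by the round is within $t/2$ of $\bth$ on $U'\times V'$.
\end{lemma}

\begin{proof}
Condition on Steps 1 and 2, which do not use the data on $U'\times V'$, and assume the conclusions of Lemmas~\ref{lem:transport} and~\ref{lem:marginal}. Write $\zeta=t\Lambda^{-3}$. We verify conditions (a) and (b) of Lemma~\ref{lem:project} for $\cC_2$.

\emph{Condition (a).} Define
\[
\theta^\circ_{ijl}=\theta_{ijl}\min\big\{1,\ \nu_{il}/\theta\row_{il},\ \nu'_{jl}/\theta\col_{jl}\big\},
\]
with $\theta^\circ_{ijl}=0$ when $\theta_{ijl}=0$. Its marginals are at most $\nu$ and $\nu'$, and
\[
\|\theta-\theta^\circ\|\le\|\theta\row-\nu\|+\|\theta\col-\nu'\|\le C\zeta.
\]
For the analysis only, form $Z^\circ$ from $Z$ by keeping an edge $(i,j)$ with decoration $l$ with probability $\theta^\circ_{ijl}/\theta_{ijl}$, independently across edges. Then $\E Z^\circ=\theta^\circ$. As in \eqref{eq:bern}, with high probability $\|Z-Z^\circ\|\le C\zeta+\eps\le t\Lambda^{-2}$.

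If $(i,j,l)\in\Omega_s$, then $\nu_{il}$ and $\nu'_{jl}$ are below $2^{s+1}/L$. So for each $l$, all row and column sums of $\rho\theta^\circ\ind_{\Omega_s}$ are at most $\lambda=2^{s+1}\Delta/L$. By \eqref{eq:regime}, $\lambda\sqrt L\ge k\Lambda^8$. Lemma~\ref{lem:certificate} therefore gives, with high probability and for all of the at most $C\Lambda$ nonempty levels,
\[
\cN_k\big((Z^\circ-\theta^\circ)\ind_{\Omega_s}\big)^2\le\frac{Ck\Lambda^2\lambda\sqrt L}{\rho^2}=2C\Lambda^2\,\frac{k\sqrt L}\Delta\cdot\frac{2^sm^2}L\le\frac{2^s\eps^2m^2}L.
\]
Thus $\theta^\circ\in\cC_2$, with $Z'=Z^\circ$, and $\|\theta^\circ-\bth\|\le C\zeta$.

\emph{Condition (b).} Let $H\in\cC_2$, let $Z'$ be as in \eqref{eq:C2}, and put $G=Z'-H$. The array $f=\sign(\Pi G\Pi')$ depends on $i$ and $j$ only through their types, and $\|\Pi G\Pi'\|=\langle G,f\rangle$. The array $\bar w_{ijl}=1+L\max(\bth\row_{il},\bth\col_{jl})$ also depends on $i$ and $j$ only through their types, and $\sum_{ijl}\bar w_{ijl}\le3Lm^2$. Put $f_s=f\ind_{\{\bar w\ge2^{s-1}\}}$. Then $f_s=\Pi f_s\Pi'$ and $\|f_s\|_F^2\le6Lm^22^{-s}$.

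The matrix $\Sigma=\Pi\otimes\Pi'$ is feasible in \eqref{eq:N}, because $\Sigma^\Gamma$ has rank one and nuclear norm $\|\Pi\|_F\|\Pi'\|_F\le k$. Hence $\|\Pi E\Pi'\|_F\le\cN_k(E)$ for every array $E$, and
\[
|\langle G\ind_{\Omega_s},f_s\rangle|\le m^{-2}\cN_k(G\ind_{\Omega_s})\,\|f_s\|_F\le\sqrt6\,\eps.
\]
On $\Omega_s$, the arrays $f$ and $f_s$ differ only where $w>2\bar w$. Summing over $s$ gives
\[
\|\Pi G\Pi'\|\le C\Lambda\eps+\|(Z+H)\ind_{\{w>2\bar w\}}\|.
\]
If $w_{ijl}>2\bar w_{ijl}$, then $\nu_{il}>2\bth\row_{il}$ or $\nu'_{jl}>2\bth\col_{jl}$. On the set of pairs $(i,l)$ of the first kind, $\nu$ and $\bth\row$ are both at most $2|\nu-\bth\row|$, so both have mass at most $C\zeta$. The mass of $H$ over these pairs is then at most $C\zeta$, because $H\row\le\nu$. The same holds for $Z$ by \eqref{eq:good} and \eqref{eq:bern}, since the set is fixed by the conditioning. Pairs of the second kind are treated in the same way.

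We conclude that $\|\Pi(Z'-H)\Pi'\|\le C\zeta$ for all feasible pairs $(Z',H)$ simultaneously. One such pair is $(Z^\circ,\theta^\circ)$, and $\|Z'-Z^\circ\|\le2t\Lambda^{-2}$. Therefore $\|\Pi H\Pi'-\bth\|\le Ct\Lambda^{-2}$.

Condition (c) is Lemma~\ref{lem:transport}. Lemma~\ref{lem:project}, applied to the operator $H\mapsto\Pi H\Pi'$ with $\eta=Ct\Lambda^{-2}$, bounds the error by $Ct\Lambda^{-1/2}$. This is at most $t/2$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

The initial array $T=0$ has error at most one. By Lemma~\ref{lem:round} and induction, the final array of run $r^*$ is within $2^{-r^*}$ of $\bth$, except with probability $n^{-7}$.

Let $T$ be the combined list of rows, and put $\eps=2^{-r^*}\Lambda^{-15}$. The list is independent of the data on $U^\dagger\times V_{r_0}$. By \eqref{eq:bern}, with high probability $|Z_i-\theta_i|_T\le\eps$ for all $i\in U^\dagger$. If $T_h$ is the row selected for $i$, then for every $h'$,
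\begin{equation}
\label{eq:yatracos}
\|T_h-\theta_i\|\le|T_h-T_{h'}|_T+\|T_{h'}-\theta_i\|\le3\|T_{h'}-\theta_i\|+2|Z_i-\theta_i|_T.
\end{equation}
Match $U^\dagger$ with $U_{r_0}$ so that all but $\eps m$ types are preserved, and let $T_{h'}$ be the row of run $r^*$ matched with $i$. Averaging \eqref{eq:yatracos} over $i$ bounds the error on $U^\dagger\times V_{r_0}$ by $C2^{-r^*}\le C\Lambda^{20}\tau$. The final normalization at most doubles the error. The exceptional events add at most $Cn^{-7}\le\tau$ to its expectation.

After the random relabelling for a pair $(i,j)$, the data and the latent variables have their original law. The new position of $(i,j)$ is uniform on $U^\dagger\times V_{r_0}$ and independent of them. Hence $\E\|\hth_{ij}-\theta_{ij}\|_{\TV}\le C\Lambda^{20}\tau$. Since $k_0$ was arbitrary, the risk bound follows.

The estimator solves $O(n^2\Lambda^2)$ bounded convex programs of polynomial dimension. Their constraints can be separated by linear algebra and by the semidefinite program \eqref{eq:N}. After each constraint is relaxed by $(nL)^{-C}$, the ellipsoid method \cite{GLS} solves them to accuracy $(nL)^{-C}$ in polynomial time. The proofs use only feasibility and comparisons of objective values. For large $C$, these tolerances change each such inequality by a negligible amount. \qed

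\subsection{Proof of Proposition~\ref{prop:stat}}

Let $\mathcal M$ be the set of symmetric arrays $(Q_{z_iz_j})_{i\neq j}$, where $z\in[k]^n$ and each $Q_{ab}$ is nonnegative, has mass at most one and has entries in $(nL)^{-1}\mathbb Z$. Then $\log|\mathcal M|\le n\log k+k^2L\log(nL+1)$. In the averaged $\ell_1$ norm, the expected distance from $\theta$ to $\mathcal M$ is at most $\gamma_k+1/n$.

Form the Yatracos seminorm from pairs of elements of $\mathcal M$, and choose the element nearest to $Z$ in that seminorm. As in \eqref{eq:yatracos}, its error is at most three times the distance from $\theta$ to $\mathcal M$, plus twice the seminorm of $Z-\theta$. By Bernstein's inequality, this seminorm has mean at most $C(\sqrt x+x)$, where $x=\log(2|\mathcal M|)/(nD)$. This proves the claim when $x\le1$. When $x>1$, it follows because the risk is at most $2$. \qed

\section{Concentration of the Semidefinite Seminorm}

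We use the matrix Rosenthal inequality \cite[Theorem A.1]{CGT}, in the form obtained by symmetrization and Hermitian dilation. Let $G_u$ be independent centred random matrices with at most $n^2$ rows and columns, and let $b\ge10\Lambda$. Put $v=\max\{\|\sum_u\E G_uG_u^\top\|_{\op},\|\sum_u\E G_u^\top G_u\|_{\op}\}$, and write $[Y]_b=(\E|Y|^b)^{1/b}$. Then
\begin{equation}
\label{eq:rosenthal}
\Big[\big\|\textstyle\sum_uG_u\big\|_{\op}\Big]_b\le C\Big(\sqrt{bv}+b\,\big[\max_u\|G_u\|_{\op}\big]_b\Big).
\end{equation}

\begin{lemma}
\label{lem:certificate}
Let $m\le n$ and $L\le n^2$. Let $X_{ij}$, $i,j\in[m]$, be independent random vectors in $\{0,e_1,\dots,e_L\}$ with means $q_{ij}$. Suppose that $\sum_jq_{ijl}\le\lambda$ for all $(i,l)$ and $\sum_iq_{ijl}\le\lambda$ for all $(j,l)$. Then, with probability at least $1-n^{-10}$,
\[
\cN_k(X-q)^2\le C\big(k^2\Lambda^2+k\Lambda^2\lambda\sqrt L+k\Lambda^5\big).
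\]
\end{lemma}

\begin{proof}
Let $N_{ij}$ be independent Poisson variables of mean one. Let $P_{ij}$ be the sum of the first $N_{ij}$ terms of a sequence of independent copies of $X_{ij}$ whose first term is $X_{ij}$. The entries $P_{ijl}$ are independent Poisson variables with means $q_{ijl}$. The array $E=P-q$ satisfies $\E[E\mid X]=(1-e^{-1})(X-q)$. Since $\cN_k$ is a seminorm, Jensen's inequality shows that it suffices to bound the moments of $\cN_k(E)$.

Define matrices $G_l$ by $(G_l)_{ii',jj'}=E_{ijl}E_{i'j'l}\ind_{\{(i,j)\ne(i',j')\}}$. They are independent and centred. Separating the diagonal of $\Sigma$ in \eqref{eq:N} gives
\begin{equation}
\label{eq:split}
\cN_k(E)^2\le k^2\max_{i,j}(N_{ij}+1)^2+k\,\Big\|\sum_lG_l\Big\|_{\op}.
\end{equation}
Take $b=10\Lambda$. Poisson tail bounds give $[\max_{i,j}(N_{ij}+1)]_{2b}\le Cb$.

The entry $(ii',hh')$ of $\E G_lG_l^\top$ is a sum over $(j,j')$. A term vanishes unless the unordered pairs $\{(i,j),(i',j')\}$ and $\{(h,j),(h',j')\}$ coincide. This forces $(h,h')=(i,i')$, or else $j=j'$ and $(h,h')=(i',i)$. Each row thus has at most two nonzero entries, and each of them is at most $\sum_{j,j'}q_{ijl}q_{i'j'l}\le\lambda^2$. The same holds for $\E G_l^\top G_l$. Hence $v\le2L\lambda^2$.

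Let $E_l=(E_{ijl})_{i,j}$. The matrix $G_l$ is $E_l\otimes E_l$ with one submatrix set to zero, so $\|G_l\|_{\op}\le2\|E_l\|_{\op}^2$. Applying \eqref{eq:rosenthal} to the entries of $E_l$ gives $[\|E_l\|_{\op}]_{2b}\le C(\sqrt{b\lambda}+b^2)$. As $L^{1/b}\le e$, we obtain $[\max_l\|G_l\|_{\op}]_b\le C(b\lambda+b^4)$. A second application of \eqref{eq:rosenthal} gives
\[
\Big[\big\|\textstyle\sum_lG_l\big\|_{\op}\Big]_b\le C\big(\lambda\sqrt{bL}+b^2\lambda+b^5\big).
\]
Insert these bounds in \eqref{eq:split}, and apply Markov's inequality to the $b$th moment of $\cN_k(X-q)^2$.
\end{proof}

\section{Proofs of the Upper Bounds: Compactly Decorated Case}

From here on, constants may depend on $d$, and on $\alpha$ and $M$ when a H\"older class is involved.

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let $I_sf$ be the multilinear interpolant of $f$ on the grid of mesh $2^{-s}$. Then $\int f\,d\Psi_s\mu=\int I_sf\,d\mu$. If $|f|\le1$, then $I_sf$ is bounded by one and is $d2^{s+1}$-Lipschitz. Therefore
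\begin{equation}
\label{eq:psi1}
\|\Psi_s\mu\|_{\TV}\le d2^{s+1}\|\mu\|_{\Was}.
\end{equation}
If $f$ is also $1$-Lipschitz, then $|f-I_sf|\le2^{-s}$. The grids are nested, so $I_sf-I_{s-1}f=I_s(f-I_{s-1}f)$. Summing over $s$ gives
\begin{equation}
\label{eq:psi2}
\|\mu\|_{\Was}\le2\sum_{s=0}^{r_0}2^{-s}\|\Psi_s\mu\|_{\TV}+2^{-r_0}\|\mu\|_{\TV}.
\end{equation}
Nestedness also gives $\Psi_s\Psi_{r_0}=\Psi_s$. Compare $\hth_{ij}$ with the competitor $\Psi_{r_0}\theta_{ij}$ in \eqref{eq:combine}. By \eqref{eq:psi2} and the triangle inequality,
\begin{equation}
\label{eq:scales}
\risk_{\Was}(\hth,W)\le4\sum_{s=0}^{r_0}2^{-s}\risk_{\TV}(\hth^{(s)},\Psi_sW)+\frac2n.
\end{equation}
By \eqref{eq:psi1}, the total variation approximation error of $\Psi_sW$ is at most $C2^s\gamma_k(W)$. Theorem~\ref{thm:finite} and the trivial bound $2$ show that the $s$th term of \eqref{eq:scales} is at most
\[
C\Lambda^{20}\Big[\gamma_k(W)+\min\big\{2^{-s},\ 2^{s(d/4-1)}(k/D)^{1/2}\big\}\Big].
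\]
For $d\le4$, the minimum is at most $(k/D)^{1/2}$. For $d>4$, it is at most the geometric mean with weights $1-4/d$ and $4/d$, which equals $(k/D)^{2/d}$. Summing over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}, parts (i) and (iii)]
In both classes the regular partition gives $\gamma_k\le M(2/k)^\alpha$.

For $\mathcal H_{\Was}$, Theorem~\ref{thm:compact} bounds the risk by $C\Lambda^{21}\{k^{-\alpha}+(k/D)^{2/d_c}\}$. For $\mathcal H_{\TV}$, bin the weights into $g^d$ equal cubes, apply Theorem~\ref{thm:finite}, and spread each estimated mass uniformly over its cube. Binning does not increase $\gamma_k$, and spreading adds an error of at most $M/g$. The choice $g=\lceil(D/k)^{2/(d+4)}\rceil$ gives the same bound. Part (i) follows with $k=\lfloor D^{2/(2+\alpha d_c)}\rfloor$.

For part (iii), use Proposition~\ref{prop:stat} in place of Theorem~\ref{thm:finite}, with $k=\lfloor(nD)^{1/(2+\alpha d_s)}\rfloor$. Put $x=k^2/(nD)$. In \eqref{eq:scales}, use $\min\{2^{-s},2^{s(d/2-1)}\sqrt x\}\le x^{1/(d\vee2)}$. For densities, take $g=\lceil x^{-1/(d+2)}\rceil$. In both cases the risk is at most $C\Lambda^2(k^{-\alpha}+D^{-1/2}+x^{1/d_s})$, which is the stated bound.
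\end{proof}

\section{Proofs of the Computational Lower Bounds}

\subsection{A Common Prior}

Fix integers $k_0,L_0\ge1$ and $\delta\in(0,1/2]$. Let $h(u)$ be either $\sin(2\pi u)$ or its sign. Cut each half of $[0,1]$ into $k_0$ equal intervals. For $x\in[0,1]$, let $z(x)\in[k_0]$ index its interval within its half, and let $u(x)\in[0,1]$ be its relative position in that interval. Draw independent uniform signs $B_l(a,a')$ for $l\in[L_0]$ and $a,a'\in[k_0]$. For $x<1/2\le y$, put
\[
\phi_l(x,y)=\phi_l(y,x)=h(u(x))\,h(u(y))\,B_l(z(x),z(y)),
\]
and put $\phi_l(x,y)=0$ if $x$ and $y$ lie in the same half. Given probability measures $\mu_l^\pm$ on $\K$, define
\begin{equation}
\label{eq:prior}
W=\frac1{2L_0}\sum_{l=1}^{L_0}\big\{(1+\delta\phi_l)\mu_l^++(1-\delta\phi_l)\mu_l^-\big\}.
\end{equation}
When $h$ is a sign, $W$ has $4k_0$ blocks. For $k_0=1$ this is a decorated analogue of the prior in \cite{LZZ}.

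We use two families of measures, each with test functions $f_l$. For finite $\K$, the $\mu_l^\pm$ are point masses at $2L_0$ distinct decorations. The function $f_l$ equals $\pm1$ at the two decorations indexed by $l$ and vanishes elsewhere.

For $\K=[0,1]^d$, let $L_0=g^d$ and cut $\K$ into $L_0$ equal cubes. Fix a nonzero Lipschitz function on the unit cube that is bounded by one, has integral zero and vanishes on the boundary. Let $f_l$ be its copy on the $l$th cube, and let $\mu_l^\pm$ have density $L_0(1\pm f_l)$ on that cube. Then $W$ has density $1+\delta\sum_l\phi_lf_l$.

In both cases there is a constant $c_0>0$ such that
\begin{equation}
\label{eq:tests}
\int f_l\,dW(x,y)=\frac{c_0\delta}{L_0}\phi_l(x,y),\qquad r\sum_l\Big|\int f_l\,d\mu\Big|\le\|\mu\|\quad\text{for all signed }\mu.
\end{equation}
Here $r=1$ for the norm $\|\cdot\|_{\TV}$, and $r=c/g$ for the norm $\|\cdot\|_{\Was}$.

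A graph from \eqref{eq:prior} can be generated as follows. Each pair is an edge with probability $\rho$. An edge receives a uniform index $l_{ij}\in[L_0]$, a sign of mean $\delta\phi_{l_{ij}}(\xi_i,\xi_j)$, and then a decoration from the corresponding measure $\mu_l^\pm$. We write $h_i=h(u(\xi_i))$, $\sigma_i=\sign h_i$ and $z_i=z(\xi_i)$. The half containing $\xi_i$, the magnitude $|h_i|$, the sign $\sigma_i$ and the index $z_i$ are independent, and the last two are uniform.

\subsection{Low-Degree Estimators}

We use the following result of Schramm and Wein \cite[Section 2.3]{SW}; see also \cite[Proposition 1]{LG}. Let $Y_e$ be Bernoulli variables that, given $(x,P)$, are independent with means $P_e\in[1/4,3/4]$. Every polynomial $F$ of degree at most $J$ in the $Y_e$ satisfies
\begin{equation}
\label{eq:SW}
(\E[Fx])^2\le\E[F^2]\sum_{|H|\le J}16^{|H|}\,\kappa\big(x,(P_e)_{e\in H}\big)^2,
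\end{equation}
where $\kappa$ is the joint cumulant and $H$ ranges over sets of indices. The cited statement takes $x$ to be a function of $P$. Replacing $x$ by $\E[x\mid P]$ changes neither side.

For a triple $e=(i,j,l)$, with $i$ in the left half and $j$ in the right half, put $y_e=\sigma_i\sigma_jB_l(z_i,z_j)$. The next lemma is what produces the product $k_0\sqrt{L_0}$.

\begin{lemma}
\label{lem:cumulant}
Let $\mathcal E$ be a list of $q$ such triples, involving $v$ nodes. The cumulant $\kappa((y_e)_{e\in\mathcal E})$ vanishes unless every node and every index $l$ occurs an even number of times. In all cases its absolute value is at most $q^{9q}k_0^{q/2+1-v}$.
\end{lemma}

\begin{proof}
Changing the sign of one $\sigma_i$, or of one matrix $B_l$, preserves the joint law. This proves the first claim.

Put $\chi_i(a)=\sigma_i\ind_{\{z_i=a\}}$, so that $y_e=\sum_{a,a'}\chi_i(a)\chi_j(a')B_l(a,a')$. Expand the cumulant by multilinearity into a sum over $(a_e,a'_e)_{e\in\mathcal E}$. By the formula of Leonov and Shiryaev \cite{LeS}, a cumulant of products is a sum over the partitions of all factors that connect the products. Each partition contributes the product of the cumulants of its parts.

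By independence, a part contributes zero unless its factors belong to one left node, to one right node, or to one entry of $B$. A nonzero term is thus described by three partitions $\omega,\omega',\pi$ of $\mathcal E$ whose join $\omega\vee\omega'\vee\pi$ has one part. They satisfy $|\omega|+|\omega'|\ge v$. Since $B$ is centred, $\pi$ has no singleton, and so $|\pi|\le q/2$.

Now expand the cumulants of the $\chi_i$ into moments. This introduces refinements $\psi$ of $\omega$ and $\psi'$ of $\omega'$. A moment $\E\prod_e\chi_i(a_e)$ vanishes unless all its $a_e$ agree, and it is at most $1/k_0$. Hence $a$ must be constant on the parts of $\psi\vee\pi$, and $a'$ on the parts of $\psi'\vee\pi$. Apart from numerical coefficients, the sum over $(a,a')$ is at most $k_0$ raised to the power
\[
|\psi\vee\pi|-|\psi|+|\psi'\vee\pi|-|\psi'|\le|\omega\vee\pi|+|\omega'\vee\pi|-|\omega|-|\omega'|.
\]
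The inequality holds because splitting one part of a partition adds at most one part to its join with $\pi$.

Consider the bipartite multigraph whose vertices are the parts of $\omega\vee\pi$ and of $\omega'\vee\pi$, and whose edges are the parts of $\pi$. It is connected, so $|\omega\vee\pi|+|\omega'\vee\pi|\le|\pi|+1$. The exponent is therefore at most $q/2+1-v$.

There are at most $q^{5q}$ choices of the five partitions. The coefficients of the two moment expansions are each at most $q^q$. The $j$th cumulant of a uniform sign is at most $j^{2j}$ in absolute value, so the factors from $B$ contribute at most $q^{2q}$.
\end{proof}

\begin{proposition}
\label{prop:lowdeg}
Suppose that $k_0^2\le n$ and $8(J+1)^{42}D\delta^2\le k_0\sqrt{L_0}$. For a small enough constant $c>0$, every $c$-bounded estimator of degree at most $J$ has average risk at least $cr\delta$ under the prior \eqref{eq:prior}.
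\end{proposition}

\begin{proof}
All pairs are treated alike, so consider the pair $(1,2)$. Put $F_l=\int f_l\,d\hth_{12}$ and $x_l=\phi_l(\xi_1,\xi_2)$.

Condition on the halves of all nodes, the magnitudes $|h_i|$, the edge set, the indices $l_{ij}$ and the signs of the edges inside each half. Condition also on one draw from each of $\mu^\pm_{l_{ij}}$ for every edge, and on the internal randomness of the estimator. Call this information the \emph{design}. It is independent of $(\sigma,z,B)$. Given the design, $F_l$ is a polynomial of degree at most $J$ in the signs of the edges between the halves.

If nodes $1$ and $2$ lie in the same half, then $x_l=0$. Otherwise $x_l=|h_1h_2|y_{e_0}$, where $e_0$ is the triple formed by $1$, $2$ and $l$. An edge $e=(i,j,l_{ij})$ has positive sign with probability $P_e=(1+\delta|h_ih_j|y_e)/2$. By \eqref{eq:SW} and multilinearity,
\[
\E[F_lx_l\mid\text{design}]^2\le\E[F_l^2\mid\text{design}]\;\Xi_l,\qquad\Xi_l=\sum_{|H|\le J}(4\delta^2)^{|H|}\kappa\big(y_{e_0},(y_e)_{e\in H}\big)^2,
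\]
where $H$ ranges over sets of edges between the halves. We set $\Xi_l=0$ when $x_l=0$.

We bound $\E\Xi_l$. Let $q=|H|+1$, and let $v$ count the nodes of $H$ and $e_0$. By Lemma~\ref{lem:cumulant}, only even $q$ and $v\le q$ contribute. There are at most $n^{v-2}q^{2q}$ sets of pairs with these parameters, and each is present with probability $\rho^{q-1}$. The $q$ indices can be matched into equal pairs with probability at most $(q/L_0)^{q/2}$. Since $n\ge k_0^2$, the factor $n^{v-2}k_0^{q+2-2v}$ is largest at $v=q$. Summing over $v$ gives
\[
\E\Xi_l\le\frac{4\rho\delta^2}{L_0}\sum_{\substack{2\le q\le J+1\\ q\text{ even}}}q^{21q}\Big(\frac{4D\delta^2}{k_0\sqrt{L_0}}\Big)^{q-2}\le\frac{C\rho\delta^2}{L_0}.
\]
The last step uses $q^{21q}\le(J+1)^{42(q-2)}$ for $4\le q\le J+1$.

The $f_l$ are bounded by one and at most one of them is nonzero at any point, so $\sum_lF_l^2\le\|\hth_{12}\|_{\TV}^2$. By the Cauchy--Schwarz inequality and boundedness,
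\[
\E\sum_lF_lx_l\le\Big(\E\sum_lF_l^2\Big)^{1/2}\Big(\sum_l\E\Xi_l\Big)^{1/2}\le C\sqrt c\,\delta.
\]
We also have $|x_l|\le1$ and $\E x_l^2\ge1/8$. Thus \eqref{eq:tests} gives
\[
\E\|\hth_{12}-\theta_{12}\|\ge r\,\E\sum_lx_l\Big(\frac{c_0\delta}{L_0}x_l-F_l\Big)\ge r\delta\Big(\frac{c_0}8-C\sqrt c\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
Take $h$ to be a sign, $k_0=\lfloor\min(k/4,\sqrt n)\rfloor$ and $L_0=\lfloor L/2\rfloor$. Apply Proposition~\ref{prop:lowdeg} with the largest $\delta\le1/2$ that it allows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}, part (ii)]
Put $\epsilon=D^{-2\alpha/(2+\alpha d_c)}$ and $k_0=\lfloor\epsilon^{-1/\alpha}\rfloor$. The hypothesis gives $k_0^2\le n$. Take $h(u)=\sin(2\pi u)$. Then $\phi_l$ is bounded by one and is $Ck_0$-Lipschitz, so it is $\alpha$-H\"older with constant $Ck_0^\alpha\le C/\epsilon$.

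It follows that $W$ satisfies \eqref{eq:holder} with constant $C\delta/\epsilon$ in total variation. Each $f_l$ has integral zero on a cube of side $1/g$, so the constant for $\|\cdot\|_{\Was}$ is $C\delta/(g\epsilon)$. The densities are $C\delta g$-Lipschitz. For a small constant $c_1$, choose
\[
(g,\delta)=\begin{cases}
(1,\ c_1J^{-21}\epsilon)&\text{for }\mathcal H_{\Was}\text{ and }d\le4,\\
(\lceil1/\epsilon\rceil,\ c_1J^{-21})&\text{for }\mathcal H_{\Was}\text{ and }d>4,\\
(\lceil1/\epsilon\rceil,\ c_1J^{-21}\epsilon)&\text{for }\mathcal H_{\TV}.
\end{cases}
\]
In each case $W\in\mathcal H$ and $r\delta\ge cJ^{-21}\epsilon$. Since $D=\epsilon^{-1/\alpha-d_c/2}$, we also have $D\delta^2\le2c_1^2J^{-42}k_0g^{d/2}$. Proposition~\ref{prop:lowdeg} therefore applies.
\end{proof}

\subsection{Reduction from Noisy XOR}

The reduction groups the coordinates of an equation into three indices, as in the usual unfolding of a tensor.

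\begin{proof}[Proof of Theorems~\ref{thm:xor} and~\ref{thm:xorcompact}]
Choose positive integers $a,b$ with $2\beta<b/a<(2+\eta)\beta$. In the compact case, choose them so that $d$ divides $b$. Put $K=2a+b$, $n=N^a$ and $L_0=N^b$. Consider the graphons \eqref{eq:prior} with $k_0=1$ and $\delta=1/2$. They have four blocks when $h$ is a sign. In the compact case with $h(u)=\sin(2\pi u)$, they lie in $\mathcal H_{\Was}(\alpha,M)$ for large $n$.

In the finite case, $2L_0\le L$ for large $n$ and $r=1$. In the compact case, $r=cL_0^{-1/d}$ and $D^{-2/d-\eta}=o(r)$. It therefore suffices to exclude a polynomial-time estimator with risk $o(r)$ uniformly over the signs $(B_l)$.

Read an XOR sample as a uniform triple $(i,j,l)\in[n]\times[n]\times[L_0]$. Its sign has mean $\frac12s_is'_jB_l$, where $s_i$, $s'_j$ and $B_l$ are the products of the secret entries in the three groups of coordinates. For each node, draw a half and a magnitude $|h_i|$ from their laws under the model, and draw a uniform sign $s''_i$. Define $\sigma_i=s_is''_i$ for left nodes and $\sigma_j=s'_js''_j$ for right nodes. Given the secret, these are independent uniform signs.

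Generate the edges inside each half directly. Draw the number of edges between the halves from its binomial law. Then read samples until that number is reached, keeping a sample if $i$ is a left node, $j$ is a right node and the pair is new. Multiply its sign by $s''_is''_j$ and by an independent sign of mean $|h_ih_j|$. The resulting sign has mean $\delta\phi_l(\xi_i,\xi_j)$, and we draw the decoration from the corresponding measure $\mu_l^\pm$.

Given the secret, this produces exactly a sample from \eqref{eq:prior}. Since $\rho\to0$, it uses at most $2nD=2N^{a+a\beta}$ samples with probability tending to one. Note that $a+a\beta<K/2$.

Run the estimator on this graph. Take the next sample $(i,j,l)$ with $i$ on the left and $j$ on the right, and transform its sign in the same way. Accept if this sign equals the sign of $F_l=\int f_l\,d\hth_{ij}$, with $\sign0=1$. If the XOR signs are uniform, the acceptance probability is $1/2+o(1)$.

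In the planted case, write $\phi_l=\phi_l(\xi_i,\xi_j)$. The inequality $x\sign y\ge|x|-2|x-y|$ and \eqref{eq:tests} give
\[
\frac1{L_0}\sum_l\phi_l\sign F_l\ge|h_ih_j|-\frac2{c_0\delta r}\|\hth_{ij}-\theta_{ij}\|.
\]
The pair $(i,j)$ is uniform among the left--right pairs. With probability tending to one, these form at least a fifth of all ordered pairs. On that event the last term has mean $o(1)$, while $\E|h_ih_j|\ge(2/\pi)^2$. The acceptance probability is thus at least $1/2+\pi^{-2}-o(1)$, which contradicts Assumption~\ref{ass:xor}.
\end{proof}

\end{document}
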